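# Learning with Structured Determinations in Few Rounds of Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A determination tree says how a target attribute depends on $n$ input attributes through a hierarchy of hidden ones. Tadepalli and Russell showed that the functions at its nodes can be learned from random examples and controlled experiments, but their experiments must wait for one another. We ask how many *rounds* of experiments a polynomial-time learner needs. Suppose that the node functions come from a basis learnable from examples, and that hidden attributes are normalized to be 0 on the all-zero input. We show that $O(n^{1/3})$ rounds always suffice. If one-way functions exist, some basis requires $\Omega(n^{1/3}/\log n)$ rounds. For trees of constant fan-in, a single round suffices, in which each experiment splices a positive example with a negative one. More generally, the best running time for fan-in $k$ and $r$ rounds is $n^{\Theta(1+k/(r\log k))}$, provided that pseudorandom functions have polynomial-size formulas.

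**Keywords:** determinations, tree-structured bias, membership queries, adaptivity, controlled experimentation, pac-learning

## 1. Introduction

A membership query models an experiment: the learner chooses the conditions and observes the outcome. Real experiments are often slow, but many can be run side by side. The duration of a study then depends on how often the experimenter must stop, read the results, and design a new batch.

*Tree-structured bias* (Russell, 1988) is a setting in which experiments are indispensable. The learner is given a tree of attributes, each determined by its children, and observes only the leaves and the root. From random examples alone, learning is cryptographically hard even for binary trees (Pitt & Warmuth, 1990; Kearns & Valiant, 1994). Tadepalli and Russell (1998) proved that membership queries make it tractable for essentially any learnable *basis* of node functions. Their algorithm examines siblings one after another. Even its parallel version may take a number of stages proportional to the depth times the fan-in, which can be linear in the number $n$ of leaves.

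In this paper we ask how much of this waiting is necessary. The answers for polynomial-time learners are as follows.

| Functions at the nodes | Rounds sufficient | Rounds necessary |
|---|---|---|
| Constant fan-in, or symmetric | $1$ | $1$ (known) |
| Arbitrary, of fan-in at most $\log n$ | $O(\log n/\log\log n)$ | $\Omega(\log n/\log\log n)$ |
| Learnable from examples, in normal form | $O(n^{1/3})$ for every basis | $\Omega(n^{1/3}/\log n)$ for some basis |

The new bounds in the first two rows come from a tradeoff between rounds and time that is tight up to a constant factor in the exponent. All lower bounds allow arbitrary hypotheses and rest on standard cryptographic assumptions. Some assumption is unavoidable, because a learner with unlimited time needs no experiments.

Section 2 illustrates the difficulty and Section 3 defines the model. Sections 4 and 5 give the two algorithms. Section 6 states the lower bounds, which are proved in the Appendix. Sections 7 and 8 discuss earlier work and what remains open.

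## 2. Redundant Attributes: A Motivating Example

A lender approves an applicant if at least two of three hidden ratings are favorable. Each rating is computed from its own part of the applicant's file, and is unfavorable if that part is blank. On real applicants, the three ratings always agree.

Blanking any one part of a real file leaves the decision unchanged, so each part appears irrelevant. Yet no two parts can be discarded together. The algorithm of Tadepalli and Russell discards the first part, and only then discovers that the second matters. Which experiments are informative thus depends on earlier decisions. With three ratings we could try every combination in advance, but with $n$ ratings we cannot.

## 3. Learning in Rounds

Logarithms are to base 2.

**Definition 1.** A *determination tree* $T$ is a rooted tree with $O(n)$ nodes whose $n\ge2$ leaves are distinct Boolean attributes. A *target over a basis* $\mathcal I$ assigns to each internal node $v$ a function $f_v\in\mathcal I$ of its children. Its *size* is the total length of the representations of these functions. We write $T_v(x)$ for the value of $v$ on the assignment $x$, and $f(x)$ for the value of the root. Internal nodes other than the root are *hidden*.

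**Definition 2.** An *$r$-round learner* is given $T$, a bound $s$ on the size of the target, and $\epsilon,\delta>0$. It may draw labeled examples from an arbitrary unknown distribution $P$. It may also submit $r$ batches of membership queries, each batch being fixed before any of its answers is seen. With probability at least $1-\delta$ it must output a circuit whose error under $P$ is at most $\epsilon$. *Polynomial time* means polynomial in $n,s,1/\epsilon$ and $1/\delta$.

A basis is *pac-predictable* if its functions can be learned in this sense in polynomial time from examples alone.

**Definition 3.** Let $z$ be the all-zero assignment. A target is *well-behaved* if $T_v(z)=0$ for every hidden node $v$.

This is the normal form on which the algorithm of Tadepalli and Russell operates. It holds automatically if the basis is *zero-preserving*, that is, if all its functions output 0 on the all-zero input. It can also be arranged under their closure condition.

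**Proposition 1** (Tadepalli & Russell, 1998, Lemmas 1 and 2 with Theorem 1). *Suppose that the closure of $\mathcal I$ under negation of variables is pac-predictable. Then there is a pac-predictable basis $\mathcal I^*$ such that every target over $\mathcal I$ is equivalent to a well-behaved target over $\mathcal I^*$ on the same tree, whose size is larger by $O(n)$.*

Let $x_v/c$ agree with $x$ on the leaves under $v$ and with $c$ elsewhere. The next fact is the principle behind their distinguishing assignments.

**Proposition 2.** *If $c$ and $c'$ differ only under $v$ and $f(c)\ne f(c')$, then $x\mapsto f(x_v/c)$ is either $T_v$ or its complement.*

**Proof:** The value $f(x_v/c)$ is a function of the single bit $T_v(x)$, and this function is not constant. □

We call such a $c$ a *revealing context* for $v$. We also use the usual Occam bound.

**Proposition 3** (Blumer et al., 1987). *Fix a set of at most $2^\ell$ Boolean functions, and draw at least $(\ell+\ln(1/\delta))/\epsilon$ examples. With probability at least $1-\delta$, every function in the set that agrees with these examples has error at most $\epsilon$.*

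## 4. The Learning Algorithm for an Arbitrary Basis

The algorithm looks for a set of leaves that can be set to 0 simultaneously without changing the label of any training example. For every leaf outside this set, it needs an experiment in which that leaf decides the outcome. Once it has both, one more round exposes all the hidden values.

### 4.1. Screening the Inputs

Let $\Phi:\{0,1\}^n\to\{0,1\}$ satisfy $\Phi(0^n)=1$. A *witness* for coordinate $j$ is a pair of points that differ only at $j$ and have different values of $\Phi$. The *screening problem* is to find a point $a$ with $\Phi(a)=1$, together with a witness for every $j$ such that $a_j=0$. We do not assume that $\Phi$ is monotone.

The procedure in Figure 1 keeps a set $R$ of free coordinates. The others have been fixed, and $\varphi$ denotes the resulting function on $\{0,1\}^R$. Under the distribution $\mu_\theta$, the free coordinates are independent and each is 1 with probability $\sin^2\theta$.

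The procedure raises $\theta$ from $0$ to $\pi/2$ while keeping $\varphi=1$ likely. If few coordinates influence $\varphi$, this probability changes slowly and a long step is safe. If many do, many witnesses are found at once.

```
01 procedure Screen(Φ, K)
02   R := {1,...,n};  θ := 0
03   repeat
04     draw K uniformly random orderings of R
05     in one round, query φ at the indicator vector of every prefix
         of every ordering, and at all neighbors of these vectors
06     B := the coordinates of R for which these queries give a witness
07     θ' := min(π/2, θ + 1/(4(1 + √|B|)))
08     in one round, query φ at K independent points from μ_θ'
09     a := the first of these points with φ(a) = 1 (fail if none)
10     if θ' = π/2 then output a, extended by the fixed values
11     fix the coordinates in B as in a;  R := R − B;  θ := θ'
12 end Screen
```

*Figure 1.* The screening procedure. Prefixes include the empty and the full one. Neighbors differ in one coordinate.

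### 4.2. Proof of Correctness

**Lemma 1.** *For a suitable $K$, Screen solves the screening problem with probability at least $1-\delta$, in $O(n^{1/3})$ rounds and time polynomial in $n$ and $1/\delta$.*

**Proof:** The sets $B$ of different iterations are disjoint, so at most $n^{1/3}$ iterations have $|B|>n^{2/3}$. Every other iteration except the last raises $\theta$ by at least $1/(8n^{1/3})$, so there are at most $4\pi n^{1/3}$ of these. The total is at most $J=\lceil15n^{1/3}\rceil$.

Any output is correct. At $\theta'=\pi/2$ all free coordinates equal 1, and every fixed coordinate has a witness. It remains to bound the probability of failure.

Put $\gamma=\delta/(6J)$ and $K=\lceil(n/\gamma)\ln(n/\gamma)\rceil$. Let $g(\theta)=\Pr_{\mu_\theta}[\varphi=1]$. We maintain the invariant $g(\theta)\ge3/4$, which holds initially. Consider an iteration that starts with it.

*Coordinates outside $B$ have little influence.* Let $\pi_j$ be the probability that a random ordering has a prefix at which flipping $j$ changes $\varphi$. Except with probability $ne^{-K\gamma/n}\le\gamma$, the set $B$ contains every $j$ with $\pi_j>\gamma/n$. Assume that it does.

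Let $\mathrm{Inf}_j(\alpha)$ be the probability under $\mu_\alpha$ that flipping $j$ changes $\varphi$. A point from $\mu_\alpha$ is distributed as a prefix, of independent binomial length, of a random ordering. Hence $\mathrm{Inf}_j(\alpha)\le\pi_j$, and
$$\sum_{j\in R\setminus B}\mathrm{Inf}_j(\alpha)\le\gamma\qquad\text{for all }\alpha\in[0,\pi/2].\tag{1}$$

*The step is safe.* Fix $\alpha\in(0,\pi/2)$, and put $\rho=\sin^2\alpha$ and $\sigma=\sqrt{\rho(1-\rho)}$. Under $\mu_\alpha$, let
$$D_j=\mathbb E[\varphi\mid a_j=1]-\mathbb E[\varphi\mid a_j=0].$$
Then $|D_j|\le\mathrm{Inf}_j(\alpha)$. Since $d\rho/d\alpha=2\sigma$, we have $g'(\alpha)=2\sigma\sum_jD_j$.

The functions $(a_j-\rho)/\sigma$ are orthonormal with mean zero, and their inner products with $\varphi$ are $\sigma D_j$. Bessel's inequality gives $\sum_j\sigma^2D_j^2\le\mathrm{Var}(\varphi)\le1/4$. Using Cauchy–Schwarz on $B$, and (1) with $2\sigma\le1$ outside $B$, we obtain
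$$|g'(\alpha)|\le\sqrt{|B|}+\gamma .$$
By line 07, $g(\theta')\ge3/4-1/4=1/2$. Thus line 09 fails with probability at most $2^{-K}\le\gamma$.

*Fixing $B$ restores the invariant.* For $u\in\{0,1\}^B$, let $q(u)$ be the probability that $\varphi=1$ when $B$ is set to $u$ and the other free coordinates are drawn from $\mu_{\theta'}$. Draw a point from $\mu_{\theta'}$ and resample its coordinates outside $B$ one at a time. The first and last values of $\varphi$ differ with probability $\mathbb E[2q(1-q)]$. Every intermediate point has distribution $\mu_{\theta'}$, so by (1) this probability is at most $\gamma$.

The point $a$ of line 09 has distribution $\mu_{\theta'}$ conditioned on $\varphi=1$. Therefore
$$\mathbb E[1-q(a_B)]=\frac{\mathbb E_{\mu_{\theta'}}[q(1-q)]}{g(\theta')}\le\gamma .$$
By Markov's inequality, $q(a_B)\ge3/4$ except with probability $4\gamma$. This is the invariant for the next iteration.

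The total failure probability is at most $6\gamma J=\delta$. Carrying out the arithmetic and sampling with polynomially many bits adds an arbitrarily small error, which is absorbed by halving $\delta$. □

**Theorem 1.** *For every pac-predictable basis $\mathcal I$, the well-behaved targets over $\mathcal I$ on any given tree are learnable in polynomial time with $O(n^{1/3})$ rounds. The same holds for all targets over $\mathcal I$ if $\mathcal I$ is also zero-preserving, or if its closure under negation of variables is pac-predictable.*

**Proof:** By Proposition 1 and the remark preceding it, it suffices to prove the first statement.

For $a\in\{0,1\}^n$, let $x^a$ be $x$ with every leaf $j$ such that $a_j=1$ set to 0. Draw a sample $S$ of size $\lceil(2/\epsilon)(n+\ln(3/\delta))\rceil$, and define
$$\Phi(a)=1\iff f(x^a)=f(x)\text{ for all }x\in S .$$
Then $\Phi(0^n)=1$, and a query to $\Phi$ consists of $|S|$ simultaneous membership queries. Run Screen with failure probability $\delta/3$ to obtain $a$. Apply Proposition 3 to the $2^n$ functions $x\mapsto f(x^a)$. Except with probability $\delta/3$,
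$$\Pr_P[f(x^a)\ne f(x)]\le\epsilon/2.\tag{2}$$

If $a_j=0$, the witness for $j$ supplies two queried assignments that differ only at leaf $j$ and have different labels. Either one is a revealing context for every ancestor of $j$.

Let $v$ be a hidden node. If $a_j=1$ for all leaves $j$ under $v$, then $T_v(x^a)=T_v(z)=0$. Otherwise we have a revealing context $c$ for $v$, and
$$T_v(x^a)=f\big((x^a)_v/c\big)\oplus f(z_v/c).$$
One more round therefore gives the value of every node on $x^a$, for every $x$ in a fresh sample.

At each internal node $v$, these values are independent labeled examples of $f_v$. Their distribution is that of the values of the children of $v$ on $x^a$, with $x$ drawn from $P$. Run the learner for $\mathcal I$ on them with error $\epsilon/(2|T|)$ and failure probability $\delta/(3|T|)$, where $|T|$ is the number of nodes.

On input $x$, the hypothesis evaluates the tree of learned functions on $x^a$. It outputs $f(x^a)$ unless some learned function errs on the true values of its children. This has probability at most $\epsilon/2$, and (2) completes the proof. □

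## 5. Trees of Bounded Fan-in

We now allow arbitrary functions at nodes with at most $k$ children, where $k\ge2$. Nodes with more children are permitted if their functions are symmetric. The target need not be well-behaved. Put
$$\beta=\frac{k-1}{\log k},\qquad W=\lceil2^kn^{1+\beta/r}\rceil .$$

### 5.1. Dividing the Tree into Blocks

Order the children of every node from left to right by nonincreasing number of leaves. The only *0-block* is the root, and the *$r$-blocks* are the leaves. For $0<t<r$, a *$t$-block* is a node with at most $n^{1-t/r}$ leaves whose parent has more. Blocks of different levels are regarded as distinct even if they are the same node.

Let $v$ be a $(t-1)$-block. Its leaves are partitioned among $t$-blocks $w_1,\dots,w_p$, listed from left to right, which we call its *parts*. Thus $T_v=F_v(T_{w_1},\dots,T_{w_p})$, where $F_v$ is computed by the nodes between $v$ and its parts.

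**Lemma 2.** *For each $0\le i\le p$, fixing the first $i$ arguments of $F_v$ produces at most $W$ different subfunctions.*

**Proof:** The cases $i=0$ and $i=p$ are trivial. Otherwise let $v=v_0,v_1,\dots,v_h=w_{i+1}$ be the path down to $w_{i+1}$, and let $v_e$ be the $j_e$-th child of $v_{e-1}$. The parts $w_1,\dots,w_i$ are exactly those under the left siblings of $v_1,\dots,v_h$. The subfunction is therefore determined by the functions that remain at the nodes $v_{e-1}$ when their first $j_e-1$ inputs are fixed.

Fixing $j-1$ inputs of a symmetric function leaves at most $j\le j^\beta$ possibilities. At any other node $j\le k$, and there are at most $2^{j-1}\le j^\beta$ possibilities. The last inequality holds because $\beta\log j-(j-1)$ is concave and vanishes at $j=1$ and $j=k$.

By the ordering of the children, $v_e$ has at most a fraction $1/j_e$ of the leaves of $v_{e-1}$. Now $v_0$ has at most $n^{1-(t-1)/r}$ leaves, and $v_{h-1}$ has at least $n^{1-t/r}$. Hence $j_1\cdots j_{h-1}\le n^{1/r}$, and the nodes $v_0,\dots,v_{h-2}$ contribute at most $n^{\beta/r}$ possibilities together. The node $v_{h-1}$ contributes at most $\max(2^k,n)$. □

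### 5.2. Crossover Experiments

The learner draws a sample $S$. It declares some blocks *active*, and gives each block $v$ a function $G_v$ that it can evaluate with at most one query. If $v$ is active, $G_v$ is $T_v$ or its complement. If not, $G_v$ is constantly 0. The 0-block is active with $G_v=f$, and every $r$-block is active with $G_v=T_v$.

In round $t$, the learner treats all active $(t-1)$-blocks $v$ simultaneously. For all $x,y\in S$ and $0\le i\le p$, it obtains
$$M_i(x,y)=G_v(\text{the assignment equal to $x$ under $w_1,\dots,w_i$ and to $y$ elsewhere}).$$
These values include $G_v(x)=M_p(x,x)$ for every $x\in S$.

If $t<r$, the part $w_i$ becomes active when $M_{i-1}(x,y)\ne M_i(x,y)$ for some $x,y\in S$. The two queries involved differ only under $w_i$, so Proposition 2 supplies $G_{w_i}$. All other $t$-blocks are inactive.

For every part $w_i$ of an active block and all $x,y\in S$, we have
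$$G_{w_i}(x)=G_{w_i}(y)\ \Longrightarrow\ M_{i-1}(x,y)=M_i(x,y).\tag{3}$$
If $w_i$ is active, this holds because the two queries give $w_i$ the same value. If it is inactive, the conclusion holds by definition.

### 5.3. Proof of Correctness

The learner may be unable to recover the true node functions. It builds small nondeterministic programs instead. A *program* is a directed graph with layers $0,\dots,p$, whose edges join consecutive layers and are labeled by bits. It *accepts* a word if some path from layer 0 to layer $p$ spells that word.

**Lemma 3.** *For every active block $v$ with parts $w_1,\dots,w_p$, the learner can efficiently construct a program with at most $W$ vertices and $2W$ edges per layer such that, for all $x\in S$, the program accepts $G_{w_1}(x)\cdots G_{w_p}(x)$ if and only if $G_v(x)=1$.*

**Proof:** Split $S$ into $S^+$ and $S^-$ according to whether $G_v$ is 1 or 0. For $x\in S^+$, define the vector
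$$\sigma_i(x)=\big(M_i(x,y)\big)_{y\in S^-}.$$
Layer $i$ consists of the distinct vectors $\sigma_i(x)$. For each $x\in S^+$ and each $i\ge1$, put an edge labeled $G_{w_i}(x)$ from $\sigma_{i-1}(x)$ to $\sigma_i(x)$.

The vector $\sigma_i(x)$ is determined by the subfunction of $F_v$ obtained by fixing the first $i$ arguments to their values on $x$. The next edge is determined by that subfunction and the bit $T_{w_{i+1}}(x)$. The size bounds follow from Lemma 2.

The word of each $x\in S^+$ is accepted along its own edges. Suppose that a path spells the word of some $y\in S^-$. Its $i$-th edge comes from an $x\in S^+$ with $G_{w_i}(x)=G_{w_i}(y)$. By (3), both ends of this edge have the same $y$-coordinate, so that coordinate is constant along the path. But it equals $G_v(y)=0$ in layer 0 and equals 1 in layer $p$, a contradiction. □

**Theorem 2.** *For all $k\ge2$ and $r\ge1$, targets whose node functions are symmetric or have fan-in at most $k$ are learnable in $r$ rounds. The running time is a fixed polynomial in*
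$$n,\quad2^k,\quad n^{k/(r\log k)},\quad1/\epsilon,\quad\log(1/\delta).$$

**Proof:** We may assume $r\le\lceil\log n\rceil$, since at that value $n^{\beta/r}\le2^k$.

Define hypotheses $h_v$ from the bottom up. For $r$-blocks and inactive blocks, let $h_v=G_v$. For any other block, let $h_v(x)=1$ exactly when the program of Lemma 3 accepts $h_{w_1}(x)\cdots h_{w_p}(x)$. By induction, $h_v=G_v$ on $S$. In particular, the hypothesis at the root is consistent with $S$. It can be evaluated without queries, by graph reachability.

The programs have at most $rn$ layers of edges in total, so the hypothesis can be written in $O(rnW\log W)$ bits. By Proposition 3, a sample of size $O((rnW\log W+\log(1/\delta))/\epsilon)$ suffices. There are at most $2rn|S|^2$ queries, and the remaining work is polynomial in $n$, $W$ and $|S|$. □

For constant $k$, one round is therefore enough in polynomial time. When $r=1$, Lemma 3 uses only queries that consist of a prefix of a positive example and the remaining suffix of a negative one. In that case the tree matters only through Lemma 2. The same algorithm thus learns ordered binary decision diagrams with a known variable order in one round.

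## 6. Lower Bounds on the Number of Rounds

A polynomial-time computable family $H_\kappa:\{0,1\}^\lambda\to\{0,1\}$ is *pseudorandom* if no polynomial-time oracle algorithm distinguishes $H_\kappa$, for a random key $\kappa$, from a random function with non-negligible advantage. If one-way functions exist, there is such a family with $\lambda$-bit keys (Goldreich et al., 1986; Håstad et al., 1999).

**Theorem 3.** *Assume that one-way functions exist. There are a constant $c>0$ and a zero-preserving pac-predictable basis for which no polynomial-time learner uses at most $c\,n^{1/3}/\log n$ rounds, even on trees of depth two.*

The exponent $1/3$ in Theorem 1 is therefore optimal. In the construction, the hidden attributes hold shares of a key. The root checks secret panels of shares for damage, each panel tolerating a little more than the previous one. A round of experiments can expose only the least tolerant panel that is still unknown.

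For bounded fan-in we assume that some pseudorandom family is computed by formulas in $(\kappa,x)$ that can be constructed in time polynomial in $\lambda$. Keys may have any efficiently samplable distribution. This assumption follows from the hardness of factoring Blum integers, or from the decisional Diffie–Hellman assumption (Naor & Reingold, 2004).

**Theorem 4.** *Assume that such pseudorandom formulas exist.*

*(a) Fix $k\ge2$ and $r\ge1$. If a polynomial-time $r$-round learner for trees of fan-in at most $k$ makes $O(n^a)$ queries when $\epsilon=\delta=1/4$, where $a\ge0$, then*
$$a\ge\frac{k}{200\,r\log k}-\frac12 .$$

*(b) No polynomial-time learner for trees of fan-in at most $\log n$, with node functions given as truth tables, uses $o(\log n/\log\log n)$ rounds.*

Here each node takes a vote among some of its children, while the others secretly check for tampering. An informative experiment must evade the checks at every node of a path.

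A learner needs time $n$ to read an example. Combining Theorems 2 and 4, with $r=\lceil k/\log k\rceil$ for the second upper bound, gives the following.

**Corollary 1.** *Under the same assumption, the optimal exponent of $n$ in the running time for fixed fan-in $k$ and $r$ rounds is $\Theta(1+k/(r\log k))$, with absolute constants. For fan-in $\log n$, the optimal number of rounds in polynomial time is $\Theta(\log n/\log\log n)$.*

## 7. Related Work

The closest work is that of Tadepalli and Russell (1998). The normal form, the zeroing of unneeded inputs, and the reduction to examples for individual nodes are theirs. Theorem 1 replaces their sequential search. Bshouty, Hancock, and Hellerstein (1995) learn read-once formulas over symmetric and constant fan-in gates even when the tree is unknown, using adaptive membership and equivalence queries.

Rounds have been studied for exact identification (Bshouty, 1997; Bshouty & Haddad-Zaknoon, 2019) and for property testing (Canonne & Gur, 2017). Lower bounds in those settings are information-theoretic. They do not carry over to ours, where the examples already contain enough information.

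Screening resembles the parallel search problem of Karp, Upfal, and Wigderson (1988). They find a matroid basis in $O(\sqrt n)$ rounds and prove a lower bound of roughly $n^{1/3}$. Khanna, Putterman, and Song (2025) match that bound for partition matroids, up to logarithmic factors. We take random prefixes, and hidden sets with staggered thresholds, from this line of work. Our problem has no monotonicity or exchange property, and it asks for witnesses rather than maximality. The derivative estimate in Lemma 1 is the standard Margulis–Russo formula combined with Bessel's inequality (see O'Donnell, 2014).

Read-once formulas are known to have small ordered decision diagrams (Sauerhoff, Wegener, & Werchner, 2000), and Lemma 2 is a layered form of this fact. The vectors in Lemma 3 resemble the rows of Angluin's (1987) observation table. Querying pieces of examples in the contexts of other examples is familiar in grammatical inference (Clark, Eyraud, & Habrard, 2010). Building a hypothesis from positive–negative pairs is in the spirit of Karchmer and Wigderson (1990).

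Our lower bounds use the copied variables of Pitt and Warmuth (1990) and the polynomial secret sharing of Shamir (1979). Angluin and Kharitonov (1995) make membership queries useless altogether. Our targets are learnable with queries, so they must instead give up their secrets one round at a time.

## 8. Conclusions and Future Work

With constant fan-in, every experiment can be planned as soon as the examples are in hand. With larger fan-in, rounds trade against time at the rate given by Corollary 1. With an arbitrary pac-predictable basis and well-behaved targets, the worst case is $n^{1/3}$ rounds, up to a logarithmic factor.

One gap remains. The basis in Theorem 3 is zero-preserving, but does not satisfy the closure condition of Proposition 1. For bases that do, our results place the worst case between $\log n/\log\log n$ and $n^{1/3}$. Threshold functions and decision lists are natural cases to examine. We have also not treated bases whose own learning algorithms need membership queries.

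## Appendix

Both proofs use the following lemma.

**Lemma 4.** *Let $H$ be pseudorandom. Suppose that for each $\lambda$ we have an efficiently constructible tree, an efficient map $C$, and a random target $f$ of polynomial size with $f(C(x))=H_\kappa(x)$ for all $x$. Run a polynomial-time algorithm with $\epsilon=\delta=1/4$ on examples $C(x)$, for uniform $x$. Suppose that an efficient simulator, which has access to $\kappa$ only through an oracle for $H_\kappa$, answers all the algorithm's queries according to $f$ with probability $1-o(1)$. Then the algorithm is not a learner for these targets.*

**Proof:** Suppose that it is. The real and simulated runs agree until the first wrong answer. So with probability at least $3/4-o(1)$, the simulated run outputs a hypothesis $h$ such that $h(C(x))=H_\kappa(x)$ for at least $3/4$ of all $x$.

Cut the run off at the algorithm's time bound. Accept if $h\circ C$ agrees with the oracle on at least $5/8$ of $\lambda$ fresh uniform points. This test accepts $H_\kappa$ with probability at least $3/4-o(1)$. It accepts a random function with probability $o(1)$, since with high probability the fresh points are distinct and were never queried. This contradicts pseudorandomness. □

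### A.1. Proof of Theorem 3

Let $L=\lambda$, $b=L^2\lceil\log L\rceil^2$ and $N=16Lb$. Arrange $N$ *positions* in $b$ rows and $16L$ columns. A *panel* selects one position from each row. Fix a field of size $2^\ell$ with $2N\le2^\ell<4N$.

*The secret.* The secret consists of a key $\kappa\in\{0,1\}^L$ and independent uniform panels $A_1,\dots,A_L$. Write it as $L+Lb\le2Lb$ field elements. Choose a uniformly random polynomial of degree less than $N/2=8Lb$ that takes these values at fixed distinct points. Its values $y_1,\dots,y_N$ at $N$ further fixed points are the *shares*, one for each position. By interpolation, any $N/2$ shares determine the secret, and
$$\text{for every value of the secret, any $6Lb$ shares are uniform and independent.}\tag{4}$$

*The basis.* The function $F_L$ takes $x\in\{0,1\}^L$ and $2\ell$ bits for each position. A position is *intact* if its bits have the form $(y,\bar y)$, a field element followed by its bitwise complement.

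If fewer than $N/2$ positions are intact, $F_L$ outputs 0. Otherwise it interpolates a secret from the first $N/2$ intact positions, and outputs 0 if the result is malformed. Say that *test $t$* passes if the fraction of intact positions in $A_t$ is at least
$$\tau_t=1-\frac{t}{4L}.$$
The output is $H_\kappa(x)$ if tests $1,\dots,L$ all pass, and 0 otherwise.

The basis consists of the functions $F_L$, the unary identity, and the unary constant 0. It is zero-preserving. It has at most two functions of each arity, all efficiently computable, so it is pac-predictable.

*The target.* The root computes $F_L$. Its first $L$ children are leaves holding $x$. Each other child is a unary node above a leaf. That node computes the identity if the corresponding bit of $(y_j,\bar y_j)$ is 1, and the constant 0 otherwise. Let $C(x)$ set all these other leaves to 1, so that $f(C(x))=H_\kappa(x)$.

The tree has $n=L+2\ell N=\Theta(L^3\log^3L)$ leaves. Hence $L=\Theta(n^{1/3}/\log n)$, and it suffices to rule out $L$ rounds.

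If a query gives the leaves of position $j$ the values $u_j$, the root sees $(y_j,\bar y_j)\wedge u_j$. Intact strings have exactly $\ell$ ones. The position is thus intact exactly when no 1 is lost, and it then shows the true share. Let $I_j$ indicate this event, which depends only on $u_j$ and $y_j$.

*The simulator.* In round $t$, answer $H_\kappa(x)$ if tests $1,\dots,t$ pass, and 0 otherwise. This needs only the oracle, the panels, and the at most $Lb$ shares on the panels. By (4), the simulator can draw these shares uniformly without knowing $\kappa$.

Condition on $\kappa$, the examples, the learner's coins, the panels $A_1,\dots,A_{t-1}$, and the shares on those panels. These determine the queries of round $t$ in the simulated run. Fix one such query. Let $e_j=I_j$ if position $j$ is on one of those panels. Otherwise let $e_j$ be the probability that $I_j=1$ for a uniform share. Let $\bar e$ be the average of all the $e_j$.

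Consider a panel $A_{t'}$ with $t'\ge t$. By (4), it is still uniform under our conditioning, and its unexposed shares are uniform and independent. Its $b$ indicators are therefore independent, and the mean of each is the average of $e_j$ over its row. Their average has mean $\bar e$.

Also split the positions into four fixed groups of size $4Lb$. By (4), the indicators within a group are independent, with means $e_j$.

Put $\eta=1/(8L)$, and apply Hoeffding's inequality to each of these panels and groups. Except with probability
$$(2L+8)e^{-2b\eta^2}\le(2L+8)e^{-(\log L)^2/32}=L^{-\omega(1)},$$
the intact fraction in each of $A_t,\dots,A_L$, and the intact fraction overall, are within $\eta$ of $\bar e$.

In that event the simulated answer is correct. If one of tests $1,\dots,t$ fails, both answers are 0. If they all pass, then $\bar e\ge\tau_t-\eta$, so all the fractions above are at least $\tau_t-2\eta=\tau_{t+1}\ge1/2$. The root then recovers the secret, every later test passes, and both answers are $H_\kappa(x)$.

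A union bound over polynomially many queries and Lemma 4 finish the proof. □

### A.2. Proof of Theorem 4

Part (a) is trivial for $k<10$, so let $k\ge10$ and $m=\lfloor k/10\rfloor$.

*The tree.* Take a formula for $H$ with binary gates. Regard each occurrence of a variable as a separate leaf. Absorb each key bit into the gate above it, and relabel its leaf as an ignored copy of $x_1$. Add ignored leaves if necessary so that every $x_i$ occurs. This gives a binary tree $T^0$ with $n_0$ leaves, where $\lambda\le n_0\le\mathrm{poly}(\lambda)$. Its shape does not depend on $\kappa$, and it computes $H_\kappa(x)$ when its leaves hold the appropriate copies of the bits of $x$.

Let $T$ be the complete $k$-ary tree of height $d$ with a copy of $T^0$ in place of each leaf. Thus $n=k^dn_0$. For a node $v$ of depth at most $d$, the *encoding of $x$* is the assignment under $v$ that copies $x$ into every copy of $T^0$ there. Encoding is an injective linear map over $\mathrm{GF}(2)$. Let $C(x)$ be the encoding at the root.

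*The target.* Each node $v$ of depth less than $d$ receives an independent random *secret* with two components.

1. A uniform sequence of $2m$ distinct children, grouped into $m$ pairs of *checkers*. The other $k-2m$ children are *voters*.
2. For each pair of checkers, an independent uniform pair $(\alpha,\alpha')$ of linear forms in their respective leaves, subject to $\alpha=\alpha'$ whenever both checkers hold the encoding of the same $x$. The *check passes* if the two forms have equal values.

If two checkers do not hold the encoding of the same $x$, their check passes with probability $1/2$. Indeed, $\alpha+\alpha'$ is a uniform linear form vanishing on a subspace that does not contain their joint input.

At depth $d$, let $g_v$ be the function computed by $T^0$. At smaller depths, let $g_v=1$ exactly when all checks at $v$ pass and $g_w=1$ for more than half of the voters $w$. Let $f$ be this function at the root. It is a target on $T$ of fan-in at most $k$, because the subtree of a checker can compute any linear form with parity gates. By induction, $g_v=H_\kappa(x)$ on the encoding of $x$.

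*Open nodes.* Fix an assignment. A node of depth less than $d$ is *settled on $x$* if more than $k/2+m$ of its children hold the encoding of $x$. More than half of its voters then have the value $H_\kappa(x)$. So $g_v=H_\kappa(x)$ if its checks pass, and $g_v=0$ otherwise.

A node is *open* if it is not settled on any $x$ and all its checks pass. For a fixed assignment, this event depends only on the secret of that node.

Suppose that $v$ is not settled, and expose its pairs in order. Given the earlier pairs and the first checker of the next pair, the second checker is uniform among more than $k-2m$ children. At most $k/2+m$ of these hold an encoding equal to the input of the first. The two checkers therefore hold the same encoding with probability at most
$$\frac{k/2+m}{k-2m}\le\frac34 .$$
Each check thus passes with conditional probability at most $3/4+1/8$, and
$$\Pr[v\text{ is open}]\le(7/8)^m.\tag{5}$$

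*The simulator.* Let $D=\lfloor d/r\rfloor\ge1$. The simulator draws all the secrets, which do not depend on $\kappa$. In round $t$ it evaluates a query recursively from the root, using the first of these rules that applies.

1. On reaching depth $tD$, abandon the evaluation and answer 0.
2. If a check at the current node fails, return 0.
3. If the node is settled on $x$, return $H_\kappa(x)$.
4. Otherwise the node is open. Evaluate its voters and return their vote.

The answer is correct unless the evaluation is abandoned.

Answers in round $t$ use only secrets at depths less than $tD$, and the examples use none. The queries of round $t$ in the simulated run are therefore independent of all secrets at depths $(t-1)D$ and greater. An abandoned evaluation requires a node of depth $tD$ whose ancestors at the $D$ depths $(t-1)D,\dots,tD-1$ are all open. There are at most $k^d$ nodes of depth $tD$. By (5), if the learner makes at most $Q$ queries, the probability of any wrong answer is at most
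$$Q\,k^d\,(7/8)^{mD}.\tag{6}$$

*Part (a).* Let $d$ be the least multiple of $r$ such that $K=k^d\ge n_0$. Then $n\le K^2$ and $K\le k^rn_0=\mathrm{poly}(\lambda)$. Since $m\ge k/19$ and $\log(8/7)>0.19$,
$$(7/8)^{mD}\le K^{-k/(100\,r\log k)}.$$
With $Q=O(n^a)$, the bound (6) is $O(K^{2a+1-k/(100r\log k)})$. By Lemma 4 this cannot tend to 0, which gives the stated inequality.

*Part (b).* Let $k=\lfloor\log n_0\rfloor$ and $d=\lceil\log n_0/\log k\rceil$. Then $n_0^2\le n\le kn_0^2$, so $k\le\log n$, $m=\Theta(\log n)$ and $d=\Theta(\log n/\log\log n)$. The truth tables have polynomial size. If $r=o(\log n/\log\log n)$, then $D\to\infty$ and $(7/8)^{mD}=n^{-\omega(1)}$. For polynomial $Q$ the bound (6) tends to 0, and Lemma 4 applies. □
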